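# The Randomness Cost of Approximating Empirical Entropy via Subsampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical entropy of a large dataset can be approximated from a random subsample, and existing guarantees assume that the subsample is fully random. We ask how many fixed subsamples can replace this assumption, in the sense that most of them give an accurate answer on every dataset. Suppose each subsample contains a $1/\rho$ fraction of the $N$ rows and the allowed error is $\epsilon$. For an average, $O(\rho/\epsilon^2)$ subsamples are enough. We prove that for entropy the number is $\epsilon^{-(2+o(1))(\rho-1)}$, up to factors polylogarithmic in $N$. The number of random bits therefore grows linearly with the speedup, whereas for averages it grows logarithmically. We also determine the number of bits up to a constant factor when the support size is bounded. The exponential cost extends to ranking and filtering by mutual information, even for a known binary target. An explicit scheme that reads contiguous batches nearly attains the optimal number of bits.

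## 1 INTRODUCTION

Feature selection and decision tree learning evaluate entropies of many columns of one large table. Wang and Ding [17] showed that these evaluations can be accelerated by subsampling with probabilistic error bounds. Their analysis begins with a uniformly random shuffle of the table.

A system would often prefer to fix a small collection of subsamples in advance and pick one at query time. Columns are updated and new features are derived later, so the collection should work for every possible column. This raises our question: **how many subsamples must the collection contain?** The base-two logarithm of this number is the number of random bits that the approximation consumes.

Let $\rho$ be the speedup ratio, that is, the number $N$ of rows divided by the number $M$ of rows read. General results on samplers and testers [2, 6] place the number of bits between roughly $\log\rho$ and $\log N$. For averages the lower end is the truth. We show that entropy needs exponentially more bits as a function of $\rho$.

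Our contributions are as follows.

- We prove that the logarithm of the required number of subsamples is $(2+o(1))(\rho-1)\log(1/\epsilon)+O(\log\log N)$. The lower bound holds for arbitrary subsamples and arbitrary estimators. (Section 3)
- We determine the number of bits up to a constant factor for support size $c$. At a fixed small error it is $\Theta(\log\rho+\log\log c+c/M)$. (Section 3)
- We obtain the same leading term for ranking and filtering by mutual information, and we give an explicit scheme that needs no shuffle. (Section 4)

The study is theoretical. Section 5 describes the closest earlier results and the tools we borrow.

## 2 PRELIMINARIES

Logarithms are natural. The symbols $O$, $\Theta$, $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Empirical Entropy

A dataset is a column $D\in[c]^N$ with $2\le c\le N$. The case $c=N$ places no restriction on the support. Let value $i$ occur $n_i$ times, and put $\varphi(n)=n\log n$. The empirical entropy is given by $N\mathcal H_D=\varphi(N)-\sum_i\varphi(n_i)$. For two columns, $\mathcal I(X,Y)=\mathcal H(X)+\mathcal H(Y)-\mathcal H(X,Y)$.

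For integers $n\ge0$, integration by parts gives
$$\varphi(n)=\int_0^\infty\big(e^{-sn}-1+n(1-e^{-s})\big)\frac{ds}{s^2},\tag{1}$$
and the integrand is nonnegative.

### 2.2 Subsampling Schemes

A *scheme* of size $R$ and budget $M$ consists of sets $S_1,\dots,S_R\subseteq[N]$ of at most $M$ rows each, and arbitrary functions $\psi_1,\dots,\psi_R$. It draws a uniform *seed* $r\in[R]$ and outputs $\psi_r(D|_{S_r})$. This includes progressive subsampling in which the seed fixes the order of the rows and the data decide when to stop, within $M$ rows.

A scheme is *$(\epsilon,\alpha)$-accurate* if, for every $D$, at most $\alpha R$ seeds give an output farther than $\epsilon$ from $\mathcal H_D$. Let $R_\alpha$ be the least size of such a scheme, and let $R^*=R_{1/3}$. Throughout, $\rho=N/M\ge2$ and $p=1/\rho$.

### 2.3 Tools

We use the Bernstein form of the bounded differences inequality (see [18]).

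**Lemma 2.1.** *Let $f$ be a function of $N$ independent Bernoulli($p$) variables that changes by at most $a$ when one variable changes. Then*
$$P\{|f-Ef|\ge x\}\le2\exp\left(-\frac{x^2}{2Npa^2+2ax/3}\right).$$

We also use the Laguerre polynomials $L_n(x)=\sum_j\binom nj(-x)^j/j!$. For $x\ge0$ they satisfy $|L_n(x)|\le e^{x/2}$ and $L_n(x)-L_{n+1}(x)=\int_0^xL_n$ [15]. Termwise calculation gives
$$E\,L_{\mathrm{Bin}(n,p)}(\rho x)=L_n(x),\qquad \frac1t\int_0^\infty L_n(x)e^{-x/t}dx=(1-t)^n.\tag{2}$$

## 3 THEORETICAL BOUNDS

### 3.1 Main Results

Below, $C_0$ is a sufficiently large absolute constant and $\epsilon_0$ a sufficiently small one.

**Theorem 3.1.** *Let $c=N$ and $\epsilon\le\epsilon_0$. Whenever the right-hand side is at most $N$,*
$$\frac1{\log N}\left(\frac1{C_0\,\epsilon\log^7(1/\epsilon)}\right)^{2(\rho-1)}\le R^*\le\left(\frac{C_0}{\epsilon}\right)^{2(\rho-1)}\log^5N.$$

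Thus $\log R^*=(2+o(1))(\rho-1)\log(1/\epsilon)+O(\log\log N)$, where $o(1)$ tends to zero with $\epsilon$, uniformly in $\rho$ and $N$.

**Theorem 3.2.** *Define*
$$\Lambda_1=\log\frac{\rho\log c}{\epsilon},\qquad\Lambda_2=\rho\log\Big(1+\frac c{\epsilon N}\Big).$$
*If $\epsilon\le\epsilon_0$, $M\ge(\log c/\epsilon)^3$ and $\Lambda_2\le(\log M)/400$, then $\log R^*=\Theta(\Lambda_1+\Lambda_2)$.*

For fixed $\epsilon$, the term $\Lambda_2$ is of order $c/M$. The hypotheses then hold once $M$ is a large enough multiple of $c/\log c$.

### 3.2 Upper Bound

We construct an estimator that fails so rarely that a union bound over all datasets is affordable.

**Lemma 3.3.** *Let $\beta>0$, $t\in(0,1]$ and $A_0=(1+2\beta)e^{\beta(\rho-2)}$. There is a function $u_t$ with $u_t(0)=0$ such that, for all $n,m\ge0$,*
$$\big|Eu_t(\mathrm{Bin}(n,p))-1+(1-t)^n\big|\le4e^{\beta-2\beta/t},\qquad|u_t(m+1)-u_t(m)|\le t\rho A_0.$$

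*Proof.* If $t\rho\le2$, take $u_t(m)=1-(1-t\rho)^m$. It is unbiased and has increments at most $t\rho$. Otherwise take
$$u_t(m)=\frac1t\int_0^{2\beta}(1-L_m(\rho x))e^{-x/t}dx.$$
By (2), its bias is at most $\frac2t\int_{2\beta}^\infty e^{x/2-x/t}dx\le4e^{\beta-2\beta/t}$. Since $|L_m(x)-L_{m+1}(x)|\le2e^{x/2}$, its increments are at most
$$2e^{\beta(\rho-2)}\,\frac1t\int_0^{2\beta}e^{-x(1/t-1)}dx\le2A_0\le t\rho A_0.\qquad\square$$

**Proposition 3.4.** *Let $\epsilon,\alpha\in(0,1)$, $\beta=\log(1+32c/(\epsilon N))$ and $A=A_0\log(8c/\epsilon^2)$. If $M\ge80A^2\epsilon^{-2}\log(4e/\alpha)$, then*
$$R_\alpha\le\frac{81\rho A^2\log c}{\alpha\epsilon^2}.$$

*Proof.* By (1), $N\mathcal H_D=\int_0^\infty V(s)s^{-2}ds$, where
$$V(s)=\sum_i(1-e^{-sn_i})-(1-e^{-sN}),\qquad0\le V(s)\le\min\{c,s^2N^2/2\}.$$
Restricting the integral to $[s_0,s_1]=[\epsilon/(2N),\,4c/(\epsilon N)]$ changes the entropy by at most $\epsilon/2$.

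Put each row in $S$ independently with probability $p$, and let $m_i$ be the counts in $S$. Define
$$\widehat{\mathcal H}=\frac1N\int_{s_0}^{s_1}\Big(\sum_iu_{1-e^{-s}}(m_i)-(1-e^{-sN})\Big)\frac{ds}{s^2}.\tag{3}$$
As $e^s-1\le2s$ on $[0,1]$, the additional bias is at most
$$\frac{4ce^{-\beta}}N\int_0^\infty e^{-2\beta/(e^s-1)}\frac{ds}{s^2}\le\frac{4ce^{-\beta}}N\Big(1+\frac1\beta\Big)\le\frac{8c}{N(e^\beta-1)}=\frac\epsilon4.$$

Adding or removing one row changes $\widehat{\mathcal H}$ by at most $\rho A_0\log(s_1/s_0)/N=A/M$. By Lemma 2.1, the error exceeds $\epsilon$ with probability at most $2e^{-Q}$, where $Q=M\epsilon^2/(40A^2)$. The median of $|S|$ is $M$, so conditioning on $|S|\le M$ raises this to at most $4e^{-Q}$.

Draw $R$ independent sets from the conditional law. For a fixed $D$, more than $\alpha R$ of them fail with probability at most $(4e^{1-Q}/\alpha)^{\alpha R}\le e^{-\alpha RQ/2}$. If $R>2N\log c/(\alpha Q)$, some outcome works for all $c^N$ datasets. $\square$

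### 3.3 Masking the Seeds

The subsamples together may cover each row many times, so the entropy cannot simply be hidden in unread rows. We instead introduce one signal bit $\sigma$ and one noise parameter $\xi_r$ per seed. To seed $r$, turning on the signal will look the same as increasing $\xi_r$ by one. The parameters are independent, so their combined perturbation grows only like $\sqrt R$. This produces the factor 2 in the exponent.

Let $\Omega=\{-10,\dots,10\}^R$ with the uniform measure, and let $\mathbf e_r$ be the $r$-th unit vector. Given $\Xi\subseteq\Omega$, call $\xi$ *$r$-good* if both $\xi$ and $\xi+\mathbf e_r$ lie in $\Xi$.

**Lemma 3.5.** *Let $\Xi$ have measure at least $0.99$. For $(\sigma,\xi)\in\{0,1\}\times\Xi$, let $D_{\sigma,\xi}$ be a random dataset whose entropy is within $\epsilon$ of a number $\mu(\sigma,\xi)$ with probability at least $0.99$. Suppose that for every $r$ and every $r$-good $\xi$:*

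1. *the restrictions of $D_{1,\xi}$ and $D_{0,\xi+\mathbf e_r}$ to $S_r$ are within total variation distance $0.01$;*
2. *$|\mu(1,\xi)-\mu(0,\xi+\mathbf e_r)|>4\epsilon$.*

*Then no scheme using $S_1,\dots,S_R$ is $(\epsilon,0.4)$-accurate.*

*Proof.* Fix $r$ and an $r$-good $\xi$. No output is within $2\epsilon$ of both values of $\mu$. Hence the failure probabilities of seed $r$ on the two datasets sum to at least $0.97$.

These pairs of parameters are disjoint, and the $r$-good points have measure at least $1-1/21-0.02>0.93$. For uniform $(\sigma,\xi)\in\{0,1\}\times\Xi$, every seed therefore fails with probability at least $0.93\cdot0.97/2>0.45$. By averaging, some dataset makes more than $0.45R$ seeds fail. $\square$

A first application gives the polynomial part of the lower bound.

**Lemma 3.6.** *If $\epsilon$ is below a small constant and $\epsilon\sqrt N/\log c$ is above a large constant, then*
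$$R_{0.4}\gtrsim\max\Big\{\rho,\ \frac{\log c}\epsilon,\ \frac{\log^2c}{\epsilon^2\log N}\Big\}.$$

*Proof.* If $R\le\rho/2$, half of the rows are never read. The scheme then cannot tell a constant column from a balanced binary one.

For the other two bounds, let $c'=\min\{c,\lceil N^{1/4}\rceil\}$ and $\gamma=65\epsilon/\log c\le1/16$. Put
$$q(x)=\tfrac14+\gamma\Big(\sigma+\sum_{r:\,x\in S_r}\xi_r\Big).$$
Let $\Xi$ be the set on which $\gamma|\sum_{r:x\in S_r}\xi_r|\le1/16$ for every row $x$. If $R\le1/(160\gamma)$, then $\Xi=\Omega$. If $R\gamma^2\log N$ is below a small constant, then $\Xi$ has measure at least $0.99$, by Hoeffding's inequality and a union bound. We rule out both cases.

Independently for each $x$, give row $x$ a uniform value in $\{2,\dots,c'\}$ with probability $q(x)$, and the value 1 otherwise. Let $\bar P$ be the average of the row distributions, $\mu$ its entropy, and $\bar q\in[1/8,3/8]$ the average of $q$. With hats denoting empirical versions,
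$$\mathcal H_D-\mu=-d_{KL}(\hat P,\bar P)+(\hat q-\bar q)\log\frac{(1-\bar q)(c'-1)}{\bar q}.$$
Here $E\,d_{KL}\le\sum_i\mathrm{Var}(\hat P_i)/\bar P_i\le c'/N$. Thus $E|\mathcal H_D-\mu|\lesssim\log c/\sqrt N$, which gives the required concentration.

The parameters $(1,\xi)$ and $(0,\xi+\mathbf e_r)$ give the same $q$ on $S_r$, and their values of $\bar q$ differ by at least $\gamma/2$. Moreover $d\mu/d\bar q\ge\log(5(c'-1)/3)\ge(\log c)/8$. The values of $\mu$ differ by more than $4\epsilon$, and Lemma 3.5 applies. $\square$

### 3.4 Unrestricted Support

In this subsection $c=N$. We need a perturbation of the frequencies that affects the entropy much more than it affects a subsample.

For a summable sequence $a$ on $\{0,1,\dots\}$, define its thinning by $a^p(m)=\sum_na(n)P\{\mathrm{Bin}(n,p)=m\}$. Let $\pi(n)=(n+1)^{-5}/\zeta(5)$. The mean of $\pi$ is $\zeta(4)/\zeta(5)-1<1/16$. The next lemma adapts the extremal function of [12, 13].

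**Lemma 3.7.** *Let $\beta\ge1$ and $\tau=e^{-\beta(\rho-1)}$. There is a real sequence $\Delta$ with the following properties, where $\Gamma(q)=\sum_n\Delta(n)E\varphi(\mathrm{Bin}(n,q))$.*

- *(a) $|\Delta|\le\pi/4$ and $\sum_n\Delta(n)=\sum_nn\Delta(n)=0$.*
- *(b) $|\Delta^p|\le\tau\pi^p$.*
- *(c) $0\le\Gamma(\lambda q)\le\lambda^{10}\Gamma(q)$ for $\lambda,q\in[0,1]$.*
- *(d) $\Gamma(q)\gtrsim\beta^{-6}e^{-\beta}$ for $q\ge1-1/(4\beta)$.*

*Proof.* For $b\ge1$, let $F_b(t)=t^{10}e^{b-2b/t}$ and write $F_b(1-z)=\sum_na_b(n)z^n$. For $|z|<1$ and $t=1-z$, we have $|t|<2$ and $\mathrm{Re}(1/t)>1/2$, so the exponential has modulus at most 1.

The fifth derivative of $F_b$ is this exponential times a fixed linear combination of $b^jt^{5-j}$, $0\le j\le5$. Cauchy's estimates for $F_b$ and this derivative give $|a_b(n)|\le C_*b^5\pi(n)$ for an absolute constant $C_*$. Set $\Delta=a_\beta/(4C_*\beta^5)$. Since $F_\beta$ and $F_\beta'$ vanish as $t\downarrow0$, (a) follows.

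Thinning replaces $t$ by $pt$ in a generating function, and $F_\beta(pt)=p^{10}\tau F_{\beta\rho}(t)$. Hence $|\Delta^p|\le p^5\tau\pi/4$. Let $T$ be the time of the $(m+1)$-th success in Bernoulli($p$) trials. By Jensen's inequality,
$$\pi^p(m)=\frac{E\,T^{-5}}{p\,\zeta(5)}\ge p^4\pi(m).$$
This proves (b).

By (1) and (a),
$$\Gamma(q)=\frac1{4C_*\beta^5}\int_0^\infty F_\beta\big(q(1-e^{-s})\big)\frac{ds}{s^2}.$$
Part (c) follows from $0\le F_\beta(\lambda t)\le\lambda^{10}F_\beta(t)$. For (d), keep only $s\ge\log(4\beta)$. There the argument of $F_\beta$ is at least $1-1/(2\beta)$, so the integral is at least $2^{-10}e^{-\beta-2}/\log(4\beta)$. $\square$

We turn frequencies into datasets using *lists*, which are finite sequences of rows with repetitions allowed. Given some lists, define a column $X$ in which two rows have equal values exactly when they occur in the same lists. The values are named by a uniformly random injection into $[N]$.

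For a sequence $a$, let $\langle a\rangle$ be the signed measure that gives weight $a(n)N^{-n}$ to each list of length $n$. To cover mutual information as well, we carry along a fixed column $Y$ with at most two values. A constant $Y$ gives $\mathcal H(X,Y)=\mathcal H(X)$.

**Lemma 3.8.** *Fix lists $\ell_1,\ell_2,\dots,\ell_{G-1}$. Let $U_y$ consist of the rows with $Y=y$ that occur in no list, and let $q_y=|U_y|/N$. Let $g(\ell)$ be the increase of $N\mathcal H(X,Y)$ when a list $\ell$ is added. Then $0\le g(\ell)\le\min\{|\ell|,N\}(1+\log N)$, and*
$$\int g\,d\langle\Delta\rangle=-\sum_y\Gamma(q_y)+O(\chi\log N),\qquad\chi=\frac1N+\sum_j\frac{|\ell_j|^2}{N^2}.$$

*Proof.* A *class* is the set of rows sharing one value of $(X,Y)$ before $\ell$ is added. If $\ell$ covers $a$ rows of a class of size $u$, that class contributes $\varphi(u)-\varphi(u-a)-\varphi(a)\in[0,a(1+\log N)]$. This proves the first claim.

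Put $\omega(x)=1+\log|U_y|$ for $x\in U_y$, and $\omega(x)=\varphi(u)-\varphi(u-1)$ if $x$ lies in any other class, of size $u$. Let $a_y$ count the entries of $\ell=(x_1,\dots,x_n)$ in $U_y$, and define
$$\tilde g(\ell)=\sum_{i=1}^n\omega(x_i)-\sum_y\varphi(a_y).$$
Since $\sum_nn\Delta(n)=0$, we have $\int\tilde g\,d\langle\Delta\rangle=-\sum_y\Gamma(q_y)$.

Take a uniform list of length $n\ge1$. Two rows in one class other than the $U_y$ share some list $\ell_j$. So, except with probability $n^2\chi$, the entries are distinct and each such class receives at most one. In that event the inequality
$$0\le a(1+\log u)-\varphi(u)+\varphi(u-a)\le a^2/u$$
bounds $|g-\tilde g|$ by $\sum_ya_y^2/|U_y|$, summed over nonempty $U_y$. This sum has mean at most $2n^2/N$.

In every case $|g-\tilde g|\lesssim n\log(Nn)$. Hence $E|g-\tilde g|\lesssim\chi n^3\log(Nn)$. Summing against $|\Delta|\le\pi$ completes the proof. $\square$

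For the lower bounds, we define $\beta$ and $\tau$ from $\epsilon$ by
$$\beta^{-7}e^{-\beta}=C_1\epsilon,\qquad\tau=e^{-\beta(\rho-1)},\tag{4}$$
where $C_1$ is a large constant. For small $\epsilon$ we have $\beta\ge1$ and $e^\beta\ge1/(C_1\epsilon\log^7(1/\epsilon))$.

**Lemma 3.9.** *Let $C_2$ be a large constant and let $\epsilon$ be below a small constant. Suppose that*
$$\epsilon\ge C_2\log N/\sqrt N,\qquad\epsilon\ge C_2\tau\log N,\qquad C_2R\tau^2\log N\le1.$$
*Let $\mathcal T(X)$ be either $\mathcal H(X)$ or $\mathcal I(X,Y)$, where $Y$ is binary and takes each value on at most $0.6N$ rows. For any $S_1,\dots,S_R$ of size at most $M$, there are a set $\Xi$ of measure at least $0.99$ and random columns $X_{\sigma,\xi}$, $\xi\in\Xi$, with the following properties. Here $\mu(\sigma,\xi)=E\,\mathcal T(X_{\sigma,\xi})$.*

- *(i) For $r$-good $\xi$, the restrictions of $X_{1,\xi}$ and $X_{0,\xi+\mathbf e_r}$ to $S_r$ are within total variation distance $0.01$.*
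- *(ii) $P\{|\mathcal T(X_{\sigma,\xi})-\mu(\sigma,\xi)|>\epsilon\}\le0.01$.*
- *(iii) $\mu(0,\xi)-\mu(1,\xi)\ge20\epsilon$.*
- *(iv) For $r$-good $\xi$, $|\mu(0,\xi+\mathbf e_r)-\mu(0,\xi)|\le\epsilon/100$.*

*Proof.* The hypotheses force $N$ to be large. Enlarge every $S_r$ to exactly $M$ rows. Let $m_r(\ell)$ count the entries of $\ell$ in $S_r$, and define
$$h(\ell)=\frac{\Delta(|\ell|)}{\pi(|\ell|)},\qquad k_r(\ell)=\frac{\Delta^p(m_r(\ell))}{\pi^p(m_r(\ell))},\qquad Z_\xi=\sum_r\xi_rk_r.$$
Then $|h|\le1/4$ and $|k_r|\le\tau$. Under $\langle\pi\rangle$, given $|\ell|$ and $m_r$, the entries in $S_r$ are independent and uniform on $S_r$. Therefore *$k_r$ is the conditional expectation of $h$ given the sublist of entries in $S_r$.*

Consider the signed measure
$$\tilde\nu_{\sigma,\xi}=(1+\sigma h+Z_\xi)\langle\pi\rangle,$$
which has total mass 1. The measures $\tilde\nu_{1,\xi}$ and $\tilde\nu_{0,\xi+\mathbf e_r}$ differ by $(h-k_r)\langle\pi\rangle$. They thus induce the same measure on sublists in $S_r$.

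*Making the measures positive.* Restrict $\tilde\nu_{\sigma,\xi}$ to $\{|Z_\xi|\le1/2\}$. The absolute mass removed is at most
$$w(\xi)=\int(2+|Z_\xi|)\mathbf 1\{|Z_\xi|>1/2\}\,d\langle\pi\rangle.$$
For each list, Hoeffding's inequality gives $P_\xi\{|Z_\xi|>1/2\}\le2e^{-1/(800R\tau^2)}$. Also $E_\xi Z_\xi^2\le100R\tau^2$. By Cauchy–Schwarz, $E_\xi w\le N^{-4}$ when $C_2$ is large.

Let $\Xi=\{w\le N^{-3}\}$, which has measure at least $0.99$. For $\xi\in\Xi$, normalize the restricted measure to a probability measure $\nu_{\sigma,\xi}$. Then
$$\nu_{\sigma,\xi}\le2\langle\pi\rangle,\qquad\|\nu_{\sigma,\xi}-\tilde\nu_{\sigma,\xi}\|_1\le2N^{-3}.\tag{5}$$
Generate $X_{\sigma,\xi}$ from $G=\lceil N/\beta\rceil\le N$ independent lists with law $\nu_{\sigma,\xi}$.

*Parts (i) and (ii).* Given the lists, the law of $X|_{S_r}$ depends only on their sublists in $S_r$. By (5), the distance in (i) is at most $2GN^{-3}$. Deleting a list $\ell$ changes $\mathcal T$ by $O(|\ell|\log N/N)$. The Efron–Stein inequality gives $\mathrm{Var}\,\mathcal T\lesssim\log^2N/N$, and (ii) follows.

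*Part (iv).* To compare two laws $\nu,\nu'$ of the lists, switch the $G$ lists one at a time. Each switch changes $E[N\mathcal H(X,Y)]$ by $E\int g\,d(\nu'-\nu)$, where the expectation is over the other lists. The same holds for $\mathcal H(X)$ by taking $Y$ constant. By (5), using the signed measures in this integral costs $O(N^{-2}\log N)$.

In (iv), the signed measures differ by $k_r\langle\pi\rangle$. Summing over the switches bounds the change of $\mu$ by $O((\tau+N^{-2})\log N)\le\epsilon/100$.

*Part (iii).* Now the signed measures differ by $\langle\Delta\rangle$, and (5) gives $E\chi\lesssim1/N$. Let $q$ be the fraction of rows that occur in none of the other lists. By Lemma 3.8, up to an error $O(\log N/N)$, each switch from $\sigma=0$ to $\sigma=1$ lowers $E[N\mathcal T]$ by
$$E\,\Gamma(q)\ \text{ for entropy},\qquad E\Big[\Gamma(q)-\sum_y\Gamma(q_y)\Big]\ \text{ for mutual information}.$$
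Both integrands are nonnegative by Lemma 3.7(c), since $q=\sum_yq_y$.

The other lists have expected total length at most $N/(8\beta)$. So $q\ge1-1/(4\beta)$ with probability at least $1/2$. In that event $q_y/q\le0.8$, and both integrands are at least $\Gamma(q)/2\gtrsim\beta^{-6}e^{-\beta}$. Summing over the switches gives
$$\mu(0,\xi)-\mu(1,\xi)\ge\kappa\beta^{-7}e^{-\beta}-O(\log N/N)$$
for an absolute constant $\kappa>0$. By (4), this is at least $20\epsilon$ when $C_1$ is large. $\square$

**Proposition 3.10.** *If $c=N$, $\epsilon$ is below a small constant, and $\epsilon\ge C_2\log N/\sqrt N$, then $R_{0.4}\gtrsim1/(\tau^2\log N)$.*

*Proof.* If $\epsilon\ge C_2\tau\log N$, combine Lemmas 3.9 and 3.5. Otherwise Lemma 3.6 gives $R_{0.4}\gtrsim\log N/\epsilon^2\gtrsim1/(\tau^2\log N)$. $\square$

*Proof of Theorem 3.1.* The hypothesis implies $\epsilon\ge C_0\log N/\sqrt N$. The lower bound follows from Proposition 3.10 and (4). In Proposition 3.4 with $c=N$,
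$$\rho A^2/\epsilon^2\lesssim\rho\,(33/\epsilon)^{2(\rho-1)}\log^4N.$$
For large $C_0$, this verifies the condition on $M$ and yields the upper bound. $\square$

### 3.5 Bounded Support

*Proof of Theorem 3.2.* In Proposition 3.4 we have $A\le e^{32\Lambda_2}\log(8c/\epsilon^2)$. Its condition holds for $\alpha=1/3$, because $e^{64\Lambda_2}\le M^{1/6}$ and, for small $\epsilon_0$,
$$80\log(12e)\,\epsilon^{-2}\log^2(8c/\epsilon^2)\le(\log c/\epsilon)^{5/2}\le M^{5/6}.$$
Hence $\log R^*\lesssim\Lambda_1+\Lambda_2$.

Lemma 3.6 gives $\log R^*\gtrsim\Lambda_1$. It remains to show $\Lambda_2\lesssim\log R^*+\Lambda_1$. Since $\Lambda_2\le c/(\epsilon M)$ and $\epsilon M\ge1$, we may assume that $c$ is large.

Fix a small constant $\epsilon_1$ such that Proposition 3.10 applies at errors $\epsilon'\le\epsilon_1$, with $\beta\ge\frac12\log(1/\epsilon')$. Take $\epsilon_0\le\epsilon_1/4$, and set
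$$y=\frac c{\epsilon N},\quad b=\Big\lceil\frac2{\epsilon_1y}\Big\rceil,\quad\epsilon'=\frac2{by},\quad n=c-1,\quad\lambda=\frac{nb}N.$$
If $b=1$, then $y\ge2/\epsilon_1$ and $\epsilon'=2\epsilon N/c\ge2c^{-1/3}\log c$. If $b>1$, then $by\le4/\epsilon_1$ and $\epsilon'\ge\epsilon_1/2$. In both cases
$$\frac\epsilon{\epsilon'}\le\lambda\le1,\qquad\frac{C_2\log n}{\sqrt n}\le\epsilon'\le\epsilon_1,\qquad\Lambda_2\lesssim\frac\rho b\log\frac1{\epsilon'}.$$
If $\rho/b<40$, then $\Lambda_2\lesssim\log(1/\epsilon)\lesssim\Lambda_1$ and we are done. Assume $\rho/b\ge40$.

Take an optimal scheme and choose $nb$ rows at random. By Markov's inequality, for some choice at most $R^*/20$ of the subsamples contain more than $20\lambda M$ chosen rows. Split the chosen rows into $n$ blocks of size $b$. Given $D'\in[n]^n$, fill block $j$ with $D'_j$ and all remaining rows with the value $c$. The resulting dataset satisfies
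$$\mathcal H_D=h_2(\lambda)+\lambda\mathcal H_{D'},$$
where $h_2$ is the binary entropy function.

Counting the exceptional seeds as failures, we obtain an $(\epsilon',0.4)$-accurate scheme on $n$ rows with budget $\lfloor20\lambda M\rfloor\ge1$. Its speedup is at least $\rho/(20b)\ge2$. Proposition 3.10 gives
$$\log R^*\ge\frac\rho{40b}\log\frac1{\epsilon'}-\log\log n-O(1),$$
as required. $\square$

**Discussion.** Within the range of Theorem 3.2, polynomially many subsamples in $\rho$, $1/\epsilon$ and $\log c$ suffice when $M\ge c/\epsilon$. The exponential cost is the price of reading fewer rows than that.

Proposition 3.10 places no upper limit on $\rho$. By Hoeffding's inequality and a union bound, a fully random scheme with failure probability $1/3$ can be reduced to $O(N\log N)$ seeds with failure probability $0.4$. At a fixed small error, the proposition then forces $\rho=O(\log N)$. The logarithmic limit on savings familiar from [16] thus reflects the fact that only $O(\log N)$ random bits are ever useful.

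## 4 APPLICATION

### 4.1 Ranking and Filtering

Consider features $X_1,\dots,X_d$ of unrestricted support, scored by $\mathcal I(X_a,Y)$. We allow a tolerance $\epsilon$ in the two queries of [17].

- **Ranking.** Return $K$ features such that no omitted score exceeds a returned score by more than $\epsilon$.
- **Filtering.** Given $\eta$, report which scores are at least $\eta$. Either answer is allowed for a score within $\epsilon$ of $\eta$.

**Theorem 4.1.** *Let $\epsilon\le\epsilon_0$, $\alpha\in(0,1)$ and $\bar R=(C_0/\epsilon)^{2(\rho-1)}\log^5N$. If $\bar R\log(4d/\alpha)\le N$, there is a scheme of size $O(d\bar R/\alpha)$ that, on every table, answers all these queries correctly with probability at least $1-\alpha$.*

*Proof.* Apply Proposition 3.4 with $c=N$, error $\epsilon/6$ and failure probability $\alpha/(2d+1)$. The estimator (3) ignores the names of values, so it also applies to the pairs $(X_a,Y)$. A union bound over the $2d+1$ entropies makes every score accurate to $\epsilon/2$. $\square$

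**Theorem 4.2.** *Let $\rho\ge3$ and $C_0\log N/\sqrt N\le\epsilon\le\epsilon_0$. Fix any binary target $Y$ that takes each value on at most $0.6N$ rows, and let the scheme know $Y$. Filtering one feature, or selecting the better of two, with failure probability at most $1/3$ requires*
$$R\ge\frac1{\log^8N}\left(\frac1{C_0\,\epsilon\log^7(1/\epsilon)}\right)^{2(\rho-1)}.$$

*Proof.* It suffices to prove $R\gtrsim\tau^{-2}/\log^8N$. Since $\tau\le e^{-2\beta}$, (4) gives $\epsilon\gtrsim\tau^{3/4}$. If $\epsilon<C_2\tau\log N$, then $\tau^{-2}\lesssim\log^8N$ and the claim is trivial. Otherwise suppose that $C_2R\tau^2\log N\le1$, and apply Lemma 3.9 to mutual information.

For filtering, draw $\theta$ uniformly from $[0,\epsilon)$. Let $\eta(\xi)$ be the largest point of $\theta+\epsilon\mathbb Z$ not exceeding $\mu(0,\xi)-10\epsilon$. Query $X_{\sigma,\xi}$ with threshold $\eta(\xi)$. By (ii) and (iii), with probability at least $0.99$ the score is at least $8\epsilon$ above the threshold when $\sigma=0$, and at least $8\epsilon$ below it when $\sigma=1$.

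For $r$-good $\xi$, (iv) gives $\eta(\xi)=\eta(\xi+\mathbf e_r)$ with probability at least $0.99$. When the thresholds agree, (i) shows that the two failure probabilities of seed $r$ sum to at least $0.97$. Averaging as in Lemma 3.5, some instance has failure probability at least $0.99\cdot0.45>1/3$.

For ranking, add a second feature that depends only on $\eta(\xi)$ and has score within $\epsilon$ of it. Such a feature exists because $0\le\eta(\xi)\le\mathcal H(Y)$, and changing a copy of $Y$ into a constant column one row at a time moves its score in steps of $O(\log N/N)$. The same argument now applies. $\square$

### 4.2 Contiguous Batches

The scheme of Proposition 3.4 is not explicit. We obtain an explicit one from the following theorem [7, Theorem 1.1]. A *Fourier shape* on $[k]^B$ is a product $\prod_jf_j(z_j)$ of complex functions of modulus at most 1. There is an explicit generator that preserves the mean of every Fourier shape to within $\delta$ and uses $O(\log(kB/\delta)(\log\log(kB/\delta))^2)$ random bits.

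**Theorem 4.3.** *Let $c=N$, $\epsilon\le\epsilon_0$ and $\Lambda=\rho\log(1/\epsilon)+\log\log N$. There is $B=e^{O(\Lambda)}$ such that, if $B\le N$, an explicit $(\epsilon,1/3)$-accurate scheme with budget $M$ uses $O(\Lambda\log^2\Lambda)$ random bits. It splits the table into $B$ contiguous batches and reads only whole batches.*

*Proof.* Let $k=\lceil20\rho\rceil$. Apply Lemma 3.3 with $k$ in place of $\rho$, $t=1$ and $\beta=\log(64/\epsilon)$. Put $A=A_0\log(8N/\epsilon^2)$ and $B=\lceil10^4k^2A^2/\epsilon^2\rceil$. Use batches of at most $2N/B$ rows.

Let $v=u_1/Eu_1(\mathrm{Bin}(1,1/k))$. Then $Ev(\mathrm{Bin}(n,1/k))$ equals $\mathbf 1\{n\ge1\}$ for $n\le1$ and is within $\epsilon/4$ of it otherwise. The increments of $v$ are at most $2kA_0$.

Let value $i$ occur $n_{ij}$ times in batch $j$. Let $W_{i,s}\subseteq[B]$ contain each $j$ independently with probability $1-e^{-sn_{ij}}$, so that $P\{W_{i,s}\ne\emptyset\}=1-e^{-sn_i}$. For $z\in[k]^B$, read the batches $J=\{j:z_j=1\}$. In (3), replace $u_{1-e^{-s}}(m_i)$ by $E_Wv(|W_{i,s}\cap J|)$, which depends only on the batches read.

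First take $z$ uniform. The size of $W_{i,s}$ is stochastically dominated by a Poisson variable of mean $sn_i$. Hence
$$\int_0^\infty P\{|W_{i,s}|\ge2\}\frac{ds}{s^2}\le\int_0^\infty\big(1-e^{-sn_i}(1+sn_i)\big)\frac{ds}{s^2}=n_i.$$
The total bias, including truncation, is thus at most $3\epsilon/4$. Since $P\{j\in W_{i,s}\}\le sn_{ij}$, adding or removing a batch changes the estimate by at most $4kA/B$. By Efron–Stein, the variance is at most $0.0016\epsilon^2$.

Fourier expansion modulo $B+1$ writes $v(|W\cap J|)$ as a combination of Fourier shapes whose coefficients have absolute sum at most $2kA_0B(B+1)$. Empty sets $W$ contribute nothing, and nonempty sets have total weight at most $\log(s_1/s_0)$ in the estimator. So the centered estimator has absolute coefficient sum at most $2B^3$, and its square at most $4B^6$.

Now draw $z$ from the generator with $\delta=B^{-8}$. The second moment about the former mean is at most $0.002\epsilon^2$, so the error exceeds $\epsilon$ with probability at most $0.04$. The expected number of selected rows is at most $2N/k\le M/10$. Aborting when it exceeds $M$ adds at most $0.1$ to the failure probability. Finally, $\log B=O(\Lambda)$. $\square$

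## 5 RELATED WORK

Wang and Ding [17] derived subsampling bounds for empirical entropy and applied them to ranking and filtering. Chen and Wang [3] studied approximate versions of these queries. Both works use fully random subsamples.

For independent samples from a distribution, Valiant and Valiant [16] found the sample complexity $c/\log c$, and the minimax rates were obtained in [9, 19]. Acharya et al. [1] used entropy estimators of low sensitivity to obtain very small failure probabilities. Proposition 3.4 follows that idea, with a smoothed Good–Toulmin estimator in the spirit of [11]. Its reduction to few seeds is the standard argument of [2, 10].

The generating function in Lemma 3.7 comes from work on population recovery [4, 12]. Related tools were developed for finite populations in [8, 13], and Eriksson [5] recently sharpened bounds for predicting unseen species. Polyanskiy and Wu [13] showed that the normalized error for counting distinct elements among $N$ rows is $N^{-1/(2(\rho-1))}$ up to logarithms. Theorem 3.1 has the same exponent with $R$ in place of $N$. Their lower bound concerns a random subsample and vanishes as $N$ grows at fixed $\rho$. The masking construction is what yields a bound in terms of $R$ for every collection of subsamples.

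For averages, the randomness needed by samplers was studied by Canetti, Even and Goldreich [2], Zuckerman [20], and Radhakrishnan and Ta-Shma [14]. Goldreich and Sheffet [6] gave generic bounds for property testers. We know of no earlier lower bound for entropy approximation in which the number of random bits grows faster than logarithmically in the speedup.

## 6 CONCLUSION

We determined how many fixed subsamples can stand in for a shuffle when approximating empirical entropy. For unrestricted support the number is exponential in the speedup, and we identified the leading constant of the exponent. For bounded support we determined the number of random bits up to a constant factor. Ranking and filtering by mutual information have the same exponential cost.

Two questions remain open. Our lower bounds permit data-dependent stopping, but they do not cover algorithms that choose the next row from the values already read. Also, the explicit scheme uses a factor $O(\log^2\Lambda)$ more bits than the optimum.
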